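\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\PT}{\mathcal P_{\mathcal T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Dimension-Free Error Bounds for {\em LS-Decomposition} and Their Sampling Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensor data matrices are collected with missing entries, noise and anomalies. The LS-Decomposition of Liu et al.\ recovers them by minimizing a nuclear norm plus a weighted $\ell_1$-norm. For an $n\times n$ matrix, sampling rate $p$ and noise of norm $\delta$, their error bound is $O(n^{3/2}\delta/\sqrt p)$. We remove the factor $n^{3/2}$ by changing only the weight. We allow arbitrary noise, arbitrary singular values, and arbitrary anomalies on any fixed fraction below one half of randomly located entries. First, for rank $r$ and incoherence $\mu$, the error is $O(\mu r\,\delta/p)$ when $np\gtrsim\mu r\log n$, and $O(\mu r\,\delta/\sqrt p)$ when also $np\gtrsim(\mu r)^2$. Second, the threshold $(\mu r)^2$ is sharp up to a constant: below it, the noise amplification can exceed every power of $\mu r$ for each admissible weight. Third, when also $np\gtrsim(\mu r)^4$, the worst-case error under the best admissible weight has the exact order $\sqrt{\mu r}\,\delta/\sqrt p$. For bounded $\mu r$, no estimator has a smaller order of error.
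\end{abstract}

\section{Introduction}

The readings of a wireless sensor network form a matrix, with one row per node and one column per time slot. This matrix is often close to low rank. The sink receives only a fraction $p$ of it, and the received entries are noisy or, in some places, entirely wrong. Liu, Wang, Kong, Qiu and Wu \cite{Liu} handle these defects with one convex program, which they call LS-Decomposition. Their main theorem bounds its error by $O(n^{3/2}\delta/\sqrt p)$, where $n$ is the larger dimension and $\delta$ bounds the Frobenius norm of the noise.

However, the error that no method can avoid has order $\delta/\sqrt p$. We call the ratio of an error to $\delta/\sqrt p$ the {\em noise amplification}. An amplification of $n^{3/2}$ gives little assurance for a large network. Zhou et al.\ \cite{Zhou} asked, already for $p=1$, whether the dependence on $n$ can be removed.

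In this paper, we show that it can be removed for the same program, provided that the weight $\lambda$ of the $\ell_1$-norm is scaled like $1/(np)$. Firstly, we prove the following bounds for square matrices of rank $r$ and incoherence $\mu$. Constant factors are omitted.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Samples per row, $np\gtrsim$ & Weight $\lambda$ & Error\\ \hline\hline
$\mu r\log n$ & $\sqrt{\mu r}/(np)$ & $\mu r\,\delta/p$\\ \hline
$\mu r\log n+(\mu r)^2$ & $\sqrt{\mu r}/(np)$ & $\mu r\,\delta/\sqrt p$\\ \hline
$\mu r\log n+(\mu r)^4$ & $\mu r/(np)$ & $\sqrt{\mu r}\,\delta/\sqrt p$\\ \hline
\end{tabular}
\end{center}
Secondly, we show that the error in the last line is optimal for this program up to a constant. Thirdly, we show that the term $(\mu r)^2$ in the second line is necessary, and that the error in the first line can be attained up to $n^{o(1)}$. Thus exact recovery needs a number of samples linear in $\mu r$, while dimension-free stability needs a quadratic number.

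Section II reviews related work, and Section III sets up the model. Section IV recalls the existing bounds. Our theorems are in Section V, and Section VI concludes. All proofs are in the appendix.

\section{Related Work}

We discuss recovery guarantees first, and then the techniques that we borrow.

Exact separation of low-rank and sparse matrices by convex programming is due to \cite{CSPW,CLMW}. It was extended to small sampling rates in \cite{Li,CJSC}. Stability under arbitrary noise was studied for matrix completion in \cite{CP}, for separation in \cite{Zhou}, and for the combined problem in \cite{Liu,WL}. All these bounds contain a power of $n$. For completion without anomalies, Krahmer and St\"oger \cite{KS} showed that nuclear norm minimization is ill-conditioned under small adversarial noise.

Sharper estimates are known in other settings. Chen et al.\ \cite{CFMY} obtain near-optimal errors for independent noise and random anomaly signs. They restrict the condition number and the noise level, and allow an anomaly rate $O(1/\log n)$. The bounds of \cite{ANW,KLT} do not vanish with the noise. The deterministic analyses \cite{CSPW,HKZ} allow an interval of weights, as we do, but the anomaly rate they tolerate decreases with the rank.

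Our sampling inequality combines two known arguments. One is the contraction argument for Lipschitz losses under a nuclear norm constraint \cite{FS,EG}. The other is the projection argument used to sample subspaces of $\ell_1$ \cite{Tal,CoP}. The dual certificates in our lower bounds have the form used in \cite{CLMW,Zhou}. The main new steps are a row-by-row analysis, in which each row is weighted by its own error, and a construction that amplifies noise along a tree of observed entries.

\section{System Model and Problem Statement}

\subsection{Notations}

Matrices are real and of size $N\times T$, and $n=\max(N,T)\ge2$. We write $\|X\|$, $\|X\|_*$ and $\|X\|_F$ for the spectral, nuclear and Frobenius norms, and $\|X\|_1$, $\|X\|_\infty$ for the entrywise norms. For vectors, $\|\cdot\|$ is the Euclidean norm. The transpose of $X$ is $X^*$, and its $i$-th row is $X_i$. For an index set $\cA$, the matrix $X_\cA$ equals $X$ on $\cA$ and zero elsewhere, and $\one_\cA$ is the indicator of $\cA$.

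Let $L=U\Sigma V^*$ be the compact SVD of the rank-$r$ target. Put $W=UV^*$, $P_U=UU^*$ and $P_V=VV^*$. Let $\cT$ be the space of matrices $UA^*+BV^*$ and $\PT$ the orthogonal projection onto it. We write $X_\perp=X-\PT X=(I-P_U)X(I-P_V)$. The subgradient inequality for the nuclear norm reads
\begin{equation}\label{sub}
\|X\|_*\ge\ip WX+\|X_\perp\|_* .
\end{equation}

\subsection{Measurement Model}

Each entry belongs to the observed set $\cO$ independently with probability $p$. Each observed entry belongs to the anomaly set $\Omega$ independently with probability $\rho\le\rho_0$, where $\rho_0\in(0,1/2)$ is fixed. The data are
\[
M=(L+S+Z)_\cO,\qquad S=S_\Omega,\qquad \|Z_\cO\|_F\le\delta .
\]
The matrix $L$ is fixed in advance. Both $S$ and $Z$ may be chosen after seeing $\cO$ and $\Omega$. Positive constants $c,C,c_1,C_1,\dots$ depend only on $\rho_0$, and the unnumbered ones may change from line to line.

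\subsection{Problem Statement}

\begin{problem}
Bound $\|\hat L-L\|_F$ for every solution $(\hat L,\hat S)$ of the convex LS-Decomposition program
\begin{equation}\label{LSD}
\min_{L',S'}\ \|L'\|_*+\lambda\|S'\|_1\qquad\text{s.t.}\quad\|(M-L'-S')_\cO\|_F\le\delta .
\end{equation}
\end{problem}
An optimal $\hat S$ vanishes outside $\cO$, so $\|\hat S-S\|_F\le\|\hat L-L\|_F+2\delta$. Our upper bounds therefore hold for both components.

\section{Existing Results for LS-Decomposition}

\subsection{Incoherence Condition}

As in \cite{CLMW,Zhou,Liu,WL}, we assume
\begin{equation}\label{inc}
\max_i\|U_i\|^2\le\frac{\mu r}N,\qquad\max_j\|V_j\|^2\le\frac{\mu r}T,\qquad\|W\|_\infty\le\sqrt{\frac{\mu r}{NT}} .
\end{equation}

\subsection{Existing Error Bounds}

Let $N=T$, let $\mu r\le cn/\log^2n$, and let the anomaly rate be a small constant. For $p=1$ and $\lambda=1/\sqrt n$, the error bound of \cite{Zhou} is $(8\sqrt5\,n+\sqrt2)\delta$. For partial observations and the same weight, Theorem 1 of \cite{Liu} states the bound
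\begin{equation}\label{old}
\big(8n\sqrt{40n+40n/p+5}+\sqrt2\big)\delta .
\end{equation}
Wong and Lee \cite{WL} state the bound $O(\sqrt{n/p}\,\delta)$ for $\hat L$, with $\lambda=1/\sqrt{np}$. As noted in \cite{CFMY}, their argument needs constant $p$ and random anomaly signs.

\section{Conditions and Dimension-Free Guarantees}

\subsection{Admissible Weights}

Define
\[
\nu=\frac{\mu r\,n}{\min(N,T)},\qquad d=np,\qquad\kappa=\lambda d .
\]
Thus $\nu\ge1$, and $\nu=\mu r$ for square matrices. We call $\lambda$ {\em admissible} if
\begin{equation}\label{adm}
C_1\sqrt\nu\le\kappa\le c_0\sqrt{d/\rho_0},
\end{equation}
where $c_0$ is a small absolute constant and $C_1$ is large. Throughout, we assume
\begin{equation}\label{samp}
d\ge C_2\,\nu\log n,
\end{equation}
with $C_2$ large, so that the interval \eqref{adm} is nonempty. If $\rho_0\le c_0^2$, the customary weight $1/\sqrt{np}$ is admissible. So is $1/\sqrt n$, provided that $np^2\ge C_1^2\nu$.

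\subsection{Theoretic Guarantees}

\begin{theorem}\label{upper}
Assume \eqref{inc} and \eqref{samp}. With probability at least $1-n^{-10}$, the following hold for all admissible $\lambda$, all $S,Z,\delta$ in the model, and all solutions of \eqref{LSD}.
\begin{itemize}
\item[(a)] $\|\hat L-L\|_F\le C\kappa\sqrt\nu\,\delta/p$.
\item[(b)] If $\kappa^4\le c_1d$, then $\|\hat L-L\|_F\le C(\nu+\sqrt\kappa)\,\delta/\sqrt p$.
\item[(c)] If $\kappa^4\le c_1d$ and $\kappa\ge C_3\nu$, then $\|\hat L-L\|_F\le C\sqrt\kappa\,\delta/\sqrt p$.
\end{itemize}
\end{theorem}

The table in Section I follows by taking $\kappa=C_1\sqrt\nu$ in (a) and (b), and $\kappa=C_3\nu$ in (c), where $C_3\ge C_1$. These choices use an upper bound on $\mu r$. Without one, the choice $\kappa=(c_1d)^{1/4}$ gives amplification $O(\nu+d^{1/8})$ whenever $d\ge C\nu^2$.

Even with the original weight $\lambda=1/\sqrt n$, part (a) improves \eqref{old} to $C\sqrt{\nu n}\,\delta$. With our weights, the amplification $\sqrt n$ of \cite{WL} is replaced by $\nu$ or $\sqrt\nu$. We do not improve on the bound stated in \cite{WL} when $p$ is constant and $\nu\gtrsim\sqrt n$.

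\begin{remark}
The proof also applies when $\delta<\|Z_\cO\|_F$, with $\|Z_\cO\|_F$ replacing $\delta$ in the bounds. Hence one may run \eqref{LSD} with $\delta=0$ if the noise level is unknown. The exponent $10$ can be replaced by any constant. Conditioning on $|\cO|$ and $|\Omega|$ taking their most likely values costs a factor of at most $(NT+1)^2$ in the failure probability. So Theorem \ref{upper} also holds for uniformly random sets of prescribed sizes, as used in \cite{Liu}.
\end{remark}

\subsection{Sharpness}

Let $N=T=n$. If $|\cO|\le2nd$, two constant matrices whose entries differ by $\delta/\sqrt{2nd}$ can produce the same data. Every estimator therefore has worst-case error at least $c\,\delta/\sqrt p$, and Theorem \ref{upper} matches this for bounded $\nu$. For large $\nu$ we have the following result.

\begin{theorem}\label{lower}
Let $N=T=n$, $\nu\ge C_4$ and $\delta>0$. Assume \eqref{samp}, and let $\lambda$ be any admissible weight. For each bound below there is a fixed $L$ obeying \eqref{inc} with $\mu r=\nu$ and having the following property. With probability at least $1-C/d$ there is $Z$ with $\|Z\|_F\le\delta$ such that, for $S=0$, every solution of \eqref{LSD} satisfies the bound.
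\begin{itemize}
\item[(a)] $\|\hat L-L\|_F\ge c\sqrt\nu\,\delta/\sqrt p$.
\item[(b)] For any given integer $s\ge1$ with $(2d)^{s+3}\le n$,
\[
\|\hat L-L\|_F\ge\frac c{\sqrt d}\Big(\frac{c\,\nu}{\sqrt d}\Big)^{s}\frac\delta{\sqrt p}.
\]
\end{itemize}
\end{theorem}

Part (a) matches Theorem \ref{upper}(c) at $\kappa=C_3\nu$. In part (b), take $s=\lfloor\log n/\log(2d)\rfloor-3$. This gives two consequences.
\begin{itemize}
\item Let $d$ be polylogarithmic in $n$ and at most a small constant times $\nu^2$. The amplification is then at least $\exp(c\log n/\log\log n)$, which exceeds every power of $\nu$. For $d\ge C\nu^2$ it is $O(\nu)$ by Theorem \ref{upper}(b). So the threshold $\nu^2$ is sharp up to a constant.
\item Let $d=n^{o(1)}$ and $\nu=d^{a+o(1)}$ with $1/2<a\le1$. The amplification is at least $n^{a-1/2-o(1)}$. For $a=1$ this matches the bound $n^{1/2+o(1)}$ of Theorem \ref{upper}(a).
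\end{itemize}

\section{Conclusion}

We showed that a suitably weighted LS-Decomposition has noise amplification independent of the dimension, even under arbitrary noise and a constant anomaly rate. The required sampling level $np\gtrsim(\mu r)^2$ cannot be lowered in general. When also $np\gtrsim(\mu r)^4$, the best amplification over admissible weights has order $\sqrt{\mu r}$. Between these two sampling levels we only place it between $\sqrt{\mu r}$ and $\mu r$.

\appendix

We write $\ell=\nu/n$ and $\gamma=\sqrt\nu/n$. By \eqref{inc}, $\|W\|_\infty\le\gamma$, the rows of $U$ and $V$ have norm at most $\sqrt\ell$, and the entries of $P_U$ and $P_V$ have magnitude at most $\ell$. The diagonal entries of the projection $\PT$ are at most $2\ell$.

\subsection{A Sampling Inequality}

Let $\alpha=\sqrt{2\rho_0}<1$ and $\xi=\alpha\one_{\cO\setminus\Omega}-\one_\Omega$. The entries of $\xi$ are independent. Their mean $q$ satisfies $\alpha(1-\alpha)p/2\le q\le p$, and their second moment is at most $3\rho_0p$.

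\begin{lemma}\label{sampling}
Assume \eqref{inc} and \eqref{samp}. With probability at least $1-n^{-10}$, every row and column has at most $2d$ observed entries, $\|\one_\cO-\mathbb E\one_\cO\|\le C\sqrt d$, and
\begin{equation}\label{l1}
\sum_{i,j}\xi_{ij}|X_{ij}|\ge\frac q2\|X\|_1-C_0\sqrt{\rho_0d}\,\|X_\perp\|_*\qquad\text{for all }X,
\end{equation}
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
The first claim follows from Chernoff's bound. By \cite[Cor.~3.12 and Rem.~3.13]{BvH}, a matrix $G$ with independent centered entries, bounded by $1$ and of variance at most $v$, satisfies
\[
\mathbb P\big(\|G\|>C'\sqrt{nv}+t\big)\le2ne^{-t^2/C'}
\]
with an absolute constant $C'$. This gives the second claim.

Now let $G_{ij}=\varepsilon_{ij}|\xi_{ij}|$ with independent random signs $\varepsilon_{ij}$, and let $k=\lceil12\log n\rceil$. Since $\rho_0d\ge\log n$, the $L^k$ norm of $\|G\|$ is at most an absolute constant times $\sqrt{\rho_0d}$. Each entry of $\PT G$ is a linear form in $G$. Its coefficients have magnitude at most $2\ell$, and their squares sum to at most $2\ell$. By Bernstein's inequality, the $L^k$ norm of $\|\PT G\|_\infty$ is at most $C(\sqrt{p\ell\log n}+\ell\log n)$.

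Let $\mathcal X$ be the set of $X$ with $\frac q2\|X\|_1+C_0\sqrt{\rho_0d}\|X_\perp\|_*\le1$. As $\ip GX=\ip{\PT G}X+\ip G{X_\perp}$,
\[
\sup_{X\in\mathcal X}|\ip GX|\le\frac2q\|\PT G\|_\infty+\frac{\|G\|}{C_0\sqrt{\rho_0d}} .
\]
For large $C_0$ and $C_2$, this has $L^k$ norm at most $1/(4e)$. Symmetrization and the contraction principle for $t\mapsto|t|$ each cost a factor $2$ in $L^k$ \cite[Lemma 6.3 and Thm.~4.12]{LT}. Hence
\[
\sup_{X\in\mathcal X}\Big|\sum_{i,j}(\xi_{ij}-q)|X_{ij}|\Big|
\]
has $L^k$ norm at most $1/e$. It exceeds $1$ with probability at most $e^{-k}\le n^{-12}$. Homogeneity gives \eqref{l1}.
\end{proof}

We fix $c_0=1/(2C_0)$. For large $C_1$, every admissible weight satisfies
\begin{equation}\label{theta}
\theta:=C_0\lambda\sqrt{\rho_0d}\le\frac12,\qquad\gamma\le\frac{\lambda q}4 .
\end{equation}
We also note that $\theta\le C\kappa/\sqrt d$ and $\ell/(\lambda q)\le C\nu/\kappa$.

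\subsection{Proof of Theorem \ref{upper}}

We work on the event of Lemma \ref{sampling}. Put $H=\hat L-L$ and $E=H_\cO+\hat S-S$. Two facts about the solution are needed.
\begin{itemize}
\item $E$ is supported on $\cO$, and $\|E\|_F\le2\delta$.
\item There is a matrix $\hat\Lambda$ supported on $\cO$ that is a subgradient of $\|\cdot\|_*$ at $\hat L$ and of $\lambda\|\cdot\|_1$ at $\hat S$. This holds because $X=0$ minimizes $\|\hat L+X\|_*+\lambda\|\hat S-X_\cO\|_1$.
\end{itemize}
Set $\Delta=24\kappa\delta/\sqrt p$. Each row of $E$ has at most $2d$ nonzero entries, so
\begin{equation}\label{noise}
8\lambda\|E\|_1\le\Delta,\qquad2\lambda\Big(\sum_i\|E_i\|_1^2\Big)^{1/2}\le\frac\Delta{\sqrt n}.
\end{equation}
From the compact SVD of $\hat L$, define $A=\hat U\hat\Sigma^{1/2}$, $B=\hat V\hat\Sigma^{1/2}$, $\bar A=(I-P_U)A$ and $\bar B=(I-P_V)B$. Then $\hat\Lambda B=A$ and $H_\perp=\bar A\bar B^*$. We measure the errors of row $i$ and column $j$ by
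\[
f_i=\|\bar A_i\|^2+\lambda q\|H_i\|_1,\qquad g_j=\|\bar B_j\|^2+\lambda q\|(H^*)_j\|_1 .
\]
By transposition we may assume $\|f\|\ge\|g\|$. We may also assume $f\ne0$, since otherwise $H=0$.

\textbf{A. Bound the sums of $f$ and $g$.}
The subgradient property gives
\[
\|\hat L\|_*+\lambda\|\hat S\|_1=\ip{\hat\Lambda}{L+S+E}\le\|L\|_*+\lambda\|S\|_1+\lambda\|E\|_1 .
\]
Let $\tau=\|\hat L\|_*-\ip W{\hat L}$. Then $\tau\ge\|H_\perp\|_*$ by \eqref{sub}, and $\|\hat L\|_*-\|L\|_*\ge\tau-\gamma\|H\|_1$. At every entry, $|\hat S_{ij}|-|S_{ij}|\ge\xi_{ij}|H_{ij}|-|E_{ij}|$. With \eqref{l1} and \eqref{theta}, these give
\[
\tfrac12\tau+\tfrac14\lambda q\|H\|_1\le2\lambda\|E\|_1 .
\]
Expanding the square shows $\|A-WB\|_F^2\le2\tau$, and we have $\bar A=(I-P_U)(A-WB)$. The transposed statements hold for $\bar B$. Therefore
\begin{equation}\label{global}
\|f\|_1\le\Delta,\qquad\|g\|_1\le\Delta,\qquad\|H_\perp\|_*\le\Delta,\qquad\|A-WB\|_F^2\le\Delta .
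\end{equation}

\textbf{B. Bound the error by $\|f\|$.}
Since $\|H_iV\|\le\sqrt\ell\|H_i\|_1$, and likewise for columns,
\begin{equation}\label{tan}
\|\PT H\|_F^2\le\|HV\|_F^2+\|U^*H\|_F^2\le\frac{2\ell\|f\|^2}{(\lambda q)^2}.
\end{equation}
Since $\|\bar A_i\|^2\|H_i\|_1\le f_i^2/(4\lambda q)$, and likewise for columns,
\begin{equation}\label{nor}
\|H_\perp\|_F^2=\ip H{\bar A\bar B^*}\le\sum_{i,j}|H_{ij}|\frac{\|\bar A_i\|^2+\|\bar B_j\|^2}2\le\frac{\|f\|^2}{4\lambda q}.
\end{equation}

\textbf{C. Use optimality in each row.}
For a matrix $F$, put $E^F=E+(F-H)_\cO$. On $\cO\setminus\Omega$ we have $F=E^F-\hat S$ and $\hat\Lambda_{ij}\hat S_{ij}=\lambda|\hat S_{ij}|$. Everywhere we have $|\hat\Lambda_{ij}|\le\lambda$. Summing over row $i$ yields
\begin{equation}\label{row}
\ip{\hat\Lambda_i}{F_i}+\lambda\sum_j\xi_{ij}|F_{ij}|\le2\lambda\|E^F_i\|_1 .
\end{equation}
We bound the first term from below for two choices of $F$.

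Take $F=H$. We have $(I-P_U)\hat\Lambda H^*(I-P_U)=\bar A\bar A^*$, so
\[
\hat\Lambda H^*=\bar A\bar A^*+P_U\hat\Lambda H^*+(I-P_U)\hat\Lambda H^*P_U .
\]
For any square $X$, the diagonals of $P_UX$ and $XP_U$ have Euclidean norm at most $\sqrt\ell\|X\|_F$. As $\|\hat\Lambda\|\le1$, we obtain
\begin{equation}\label{first}
\ip{\hat\Lambda_i}{H_i}=\|\bar A_i\|^2-\epsilon_i,\qquad\text{where }\|\epsilon\|\le2\sqrt\ell\|H\|_F .
\end{equation}

Take $F=(I-P_U)H=\bar AB^*$. Then
\[
\ip{(\hat\Lambda-W)_i}{F_i}=\ip{(A-WB)_i}{\bar A_i}=\|\bar A_i\|^2+\ip{(P_U(A-WB))_i}{\bar A_i}.
\]
By \eqref{global}, the rows of $P_U(A-WB)$ have norm at most $\sqrt{\ell\Delta}$. Hence
\begin{equation}\label{second}
\ip{\hat\Lambda_i}{F_i}\ge\tfrac12\|\bar A_i\|^2-\tfrac12\ell\Delta-\gamma\|F_i\|_1 .
\end{equation}

\textbf{D. Weight each row by its own error.}
We claim that, for both choices of $F$,
\begin{equation}\label{weighted}
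\lambda\sum_{i,j}f_i\xi_{ij}|F_{ij}|\ge\frac{\lambda q}2\sum_if_i\|F_i\|_1-\sqrt\ell\|f\|\|P_UF\|_F-\mathcal E .
\end{equation}
Here one may always take $\mathcal E=\theta\Delta\|f\|$, and one may take $\mathcal E=\|f\|^2/8$ if $\kappa^4\le c_1d$.

Let $D=\operatorname{diag}(f)$. Both choices satisfy $F=(I-P_U)HP_V+P_UF+H_\perp$. The first summand remains in $\cT$ after multiplication by $D$. The second obeys
\[
\|DP_UF\|_*\le\|DU\|_F\|P_UF\|_F\le\sqrt\ell\|f\|\|P_UF\|_F .
\]
The third obeys $\|DH_\perp\|_*\le\|f\|\Delta$. Applying \eqref{l1} to $DF$ gives the first value of $\mathcal E$.

For the second value, let $\omega=48\kappa$. For integers $t$, define
\[
I_t=\{i:2^t\le f_i<2^{t+1}\},\qquad J_t=\{j:g_j>2^t/\omega^2\}.
\]
Write $H_\perp=R+R'$, where $R$ is the restriction of $H_\perp$ to $\bigcup_tI_t\times J_t$. Since $|(H_\perp)_{ij}|\le\sqrt{f_ig_j}$, we have $|R'_{ij}|\le f_i/\omega$. Factoring each block of $R$ and using the Cauchy--Schwarz inequality,
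\begin{align*}
\|DR\|_*&\le\sum_t2^{t+1}\Big(\sum_{i\in I_t}f_i\Big)^{1/2}\Big(\sum_{j\in J_t}g_j\Big)^{1/2}\\
&\le2\|f\|\Big(\sum_jg_j\sum_{t:\,2^t<\omega^2g_j}2^t\Big)^{1/2}\le3\omega\|f\|^2 .
\end{align*}
Apply \eqref{l1} to $D(F-R')$, and then restore $R'$ on both sides. Restoring it costs at most $\lambda(2d+qn/2)\|f\|^2/\omega\le\|f\|^2/16$. The matrix $R$ costs at most $3\theta\omega\|f\|^2\le C\kappa^2d^{-1/2}\|f\|^2$. This is at most $\|f\|^2/16$ for small $c_1$, which proves the claim.

\textbf{E. Prove part (c).}
Take $F=H$. Multiply \eqref{row} by $f_i$ and sum over $i$. By \eqref{noise}, \eqref{first} and \eqref{weighted},
\[
\tfrac38\|f\|\le\Delta/\sqrt n+3\sqrt\ell\|H\|_F .
\]
For large $C_3$ we have $\ell\le\lambda q/256$. Then \eqref{tan} and \eqref{nor} give
\[
\sqrt{\lambda q}\,\|H\|_F\le\|f\|\le3\Delta/\sqrt n+\tfrac12\sqrt{\lambda q}\,\|H\|_F .
\]
Thus $\|H\|_F\le C\Delta/\sqrt\kappa$, which is (c).

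\textbf{F. Prove parts (a) and (b).}
Take $F=(I-P_U)H$, so that $P_UF=0$. From $|(P_UH)_{ij}|\le\ell g_j/(\lambda q)$ we get
\[
\lambda q\|F_i\|_1\ge\lambda q\|H_i\|_1-\ell\Delta,\qquad\lambda\|E^F_i\|_1\le\lambda\|E_i\|_1+\frac\ell q(\one_\cO\,g)_i .
\]
Multiply \eqref{row} by $f_i$ and sum. Using \eqref{theta}--\eqref{global}, \eqref{second} and \eqref{weighted},
\begin{equation}\label{master}
\tfrac14\|f\|^2\le\ell\Delta^2+\frac{\Delta\|f\|}{\sqrt n}+\frac{2\ell}q\ip f{\one_\cO\,g}+\mathcal E .
\end{equation}

For (a), use $\ip f{\one_\cO\,g}\le\Delta^2$ and $\mathcal E=\theta\Delta\|f\|$. Then $\|f\|\le C(\sqrt{\nu/d}+\theta)\Delta\le C\kappa\Delta/\sqrt d$. By \eqref{global} and \eqref{tan}, $\|H\|_F\le C\sqrt{\nu/p}\,\Delta$, which is (a).

For (b), we may assume $\kappa\le C_3\nu$, by (c). Lemma \ref{sampling} gives $\ip f{\one_\cO\,g}\le p\Delta^2+C\sqrt d\|f\|^2$. The resulting coefficient of $\|f\|^2$ on the right of \eqref{master} is at most $C\nu/\sqrt d\le C\kappa^2/\sqrt d\le1/16$. With $\mathcal E=\|f\|^2/8$, we find $\|f\|\le C\sqrt\ell\,\Delta$. Finally, \eqref{tan} and \eqref{nor} give
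\[
\|H\|_F^2\le C\Big(\frac{\nu^2}{\kappa^2}+\frac\nu\kappa\Big)\Delta^2\le\frac{C\nu^2\delta^2}p .
\]
This completes the proof.\hfill$\square$

\subsection{Two Lemmas for the Lower Bounds}

\begin{lemma}\label{dual}
Let $G$ be supported on $\cA\subseteq\cO$, and let $a,a'>0$. Suppose that
\[
\ip{W-G}X\le a\|X_{\cO\setminus\cA}\|_1+a'\|X_\perp\|_*\qquad\text{for all }X .
\]
Then some $\Lambda$ supported on $\cO$ satisfies $\Lambda_\cA=G$, $\|\Lambda_{\cO\setminus\cA}\|_\infty\le a$, $\PT\Lambda=W$ and $\|\Lambda_\perp\|\le a'$.
\end{lemma}

\begin{proof}
Consider the sums $Y+Y'$, where $Y$ is supported on $\cO\setminus\cA$ with $\|Y\|_\infty\le a$, and $Y'\in\cT^\perp$ with $\|Y'\|\le a'$. They form a compact convex set whose support function is the right-hand side above. So $W-G$ is such a sum, and we take $\Lambda=G+Y$.
\end{proof}

\begin{lemma}\label{force}
Let $H^0\in\cT$, let $K$ and $\Lambda$ be supported on $\cO$, and let $\emptyset\ne\cB\subseteq\cO$. Assume:
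\begin{itemize}
\item $\PT\Lambda=W$, $\|\Lambda_\perp\|\le1/2$ and $\lambda\sqrt{|\cB|}\le1/2$;
\item on $\cB$, $\Lambda_{ij}=2\lambda$ and $K_{ij}\ge1/2$;
\item outside $\cB$, $|\Lambda_{ij}|\le\lambda$ and $\Lambda_{ij}K_{ij}=\lambda|K_{ij}|$.
\end{itemize}
Put $E^0=H^0_\cO+K$ and $\psi=\|\Lambda\|_F^2\|W_\cO\|_F^2/r^2$. Let $2\psi\|E^0\|_F\le\delta\le\sqrt{|\cB|}/8$. Then there is $Z$ with $\|Z\|_F\le\delta$ such that, for $S=0$ and $L=\sigma W$ with $\sigma$ large enough, every solution of \eqref{LSD} has $\|\hat L-L\|_F\ge1/(8\sqrt\ell)$.
\end{lemma}

\begin{proof}
Let $Y=\delta\Lambda/\|\Lambda\|_F$, and let $tW_\cO$ be its orthogonal projection onto the line through $W_\cO$. Since $\ip\Lambda{W_\cO}=r$, we have $\|Y-tW_\cO\|_F=\delta\sqrt{1-1/\psi}\le\delta-\delta/(2\psi)$. Thus $Z=E^0+Y-tW_\cO$ has norm at most $\delta$.

Put $L^0=(\sigma-t)W+H^0$. The pair $(L^0,K)$ is feasible, with residual $Y$. The directional derivative of the nuclear norm at $W$ along $H^0\in\cT$ is $\ip W{H^0}$. Hence $\|L^0\|_*=\ip\Lambda{L^0}+o(1)$ as $\sigma\to\infty$.

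Let $(\hat L,\hat S)$ be a solution and $H=\hat L-L$. Its residual has norm at most $\delta$, so
\[
\ip\Lambda{\hat L+\hat S}\ge\ip\Lambda{L^0+K}=\|L^0\|_*+\lambda\|K\|_1+\lambda\|K_\cB\|_1-o(1).
\]
By \eqref{sub}, the left side is at most $\|\hat L\|_*-\frac12\|H_\perp\|_*+\lambda\|\hat S\|_1+\lambda\|\hat S_\cB\|_1$. Optimality now gives
\[
\|\hat S_\cB\|_1\ge\frac{|\cB|}2+\frac{\|H_\perp\|_*}{2\lambda}-o(1).
\]
On the other hand, $\|\hat S+H_\cO\|_F\le2\delta$ and $\|\PT H\|_\infty\le\sqrt{2\ell}\|H\|_F$. Therefore
\[
\|\hat S_\cB\|_1\le|\cB|\sqrt{2\ell}\|H\|_F+\sqrt{|\cB|}\,(\|H_\perp\|_*+2\delta).
\]
Together these give $\sqrt{2\ell}\|H\|_F\ge1/4-o(1)$, uniformly over solutions.
\end{proof}

There are finitely many sets $\cO$, so one value of $\sigma$ serves for all of them. By scaling, it suffices to prove Theorem \ref{lower} for one deterministic value of $\delta$. We will also use the following consequence of \eqref{l1}:
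\begin{equation}\label{Phi}
\Phi(X):=p\|X\|_1+\sqrt d\|X_\perp\|_*\le C\big(\|X_\cO\|_1+\sqrt d\|X_\perp\|_*\big).
\end{equation}
Below, $b$ is a large constant, and $C_4$ is chosen large in terms of $b$. Recall that $\lambda\sqrt d\le C$.

\subsection{Proof of Theorem \ref{lower}(a)}

Split the rows into a set $I_1$ of size $\lceil2n/\nu\rceil$ and its complement $I_2$. Put $\beta=b/\nu$, $w=\one_{I_1}+\beta\one_{I_2}$ and $u=w/\|w\|$. Let $v$ be the unit vector that is zero in the first coordinate and a positive constant elsewhere. Then $W=uv^*$ obeys \eqref{inc} with $r=1$ and $\mu=\nu$.

\textbf{A. Construct the certificate on columns $2,\dots,n$.}
Write $u=z_1u_1+z_2u_2$, where $u_t=\one_{I_t}/\sqrt{|I_t|}$. On the block $I_t\times\{2,\dots,n\}$, the matrix $u_tv^*$ has constant entries $\gamma_t=(|I_t|(n-1))^{-1/2}\le\gamma$. The parameter $\nu$ of this block is $(n-1)/|I_t|\le\nu/2$. So Lemma \ref{sampling} and \eqref{Phi} apply to the block.

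Lemma \ref{dual} with $\cA=\emptyset$ then gives a matrix $\Lambda_t$ on the observed part of the block, with
\[
\|\Lambda_t\|_\infty\le C\gamma_t/p\le\lambda,\qquad\|\Lambda_t-u_tv^*\|\le C\sqrt{\nu/d}\le1/8 .
\]
Extended by zero, $\Lambda_t-u_tv^*$ lies in $\cT^\perp$. The block has at most $2d|I_t|$ observed entries, so $\|\Lambda_t\|_F^2\le C/p$.

\textbf{B. Place the noise in column $1$.}
Let $O_t\subseteq I_t$ be the rows observed in column $1$. With probability at least $1-n^{-10}$, $|O_1|$ has order $d/\nu$ and $|O_2|$ has order $d$. Define
\[
y=2\lambda\Big(\one_{O_1}-\frac{|O_1|}{\beta|O_2|}\one_{O_2}\Big).
\]
Then $y\perp u$, $|y_i|\le C\lambda/b\le\lambda$ on $O_2$, and $\|y\|\le C\lambda\sqrt d\,(\nu^{-1/2}+b^{-1})\le1/4$. With $e_1$ the first basis vector, take
\[
\Lambda=z_1\Lambda_1+z_2\Lambda_2+ye_1^*,\qquad\cB=O_1\times\{1\},\qquad K=\one_\cB,\qquad H^0=-we_1^* .
\]
The three conditions of Lemma \ref{force} hold. Also $\|E^0\|_F\le\beta\sqrt{2d}$ and $\|W_\cO\|_F^2\le4p$, so $\psi\le C$. We may take $\delta=Cb\sqrt d/\nu$, which is below $\sqrt{|\cB|}/8$ for large $\nu$. The error is then at least $\frac18\sqrt{n/\nu}\ge c\sqrt\nu\,\delta/\sqrt p$.\hfill$\square$

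\subsection{Proof of Theorem \ref{lower}(b)}

\textbf{A. Construct the matrix.}
Let $m$ be the largest power of two with $64b^2m\le\nu$. Then $b^3\le m\le d$. Let $n'\ge n/2$ be the largest multiple of $2m^2$ that is at most $n$. We work on the first $n'$ coordinates and extend by zero. Split these coordinates into cells $I_1,\dots,I_m$ of size $k=n'/m$.

Choose orthogonal vectors $h_1,\dots,h_m\in\{\pm1\}^{n'}$ that sum to zero on every cell. For example, repeat $m$ nonconstant rows of the Sylvester--Hadamard matrix of order $2m$. Put
\[
\beta=b/m,\qquad v_t=\one_{I_t}+\beta h_t .
\]
These vectors are orthogonal and have a common norm, which is at least $\sqrt k$. Let $U$ have columns $v_t/\|v_t\|$. Let $W=UQU^*$, where $Q$ is orthogonal with entries $\pm1/\sqrt m$. Then $P_U=P_V$.

Each row of $[v_1,\dots,v_m]$ is a basis vector plus a vector of norm $b/\sqrt m\le1$. Hence $\|U_i\|^2\le4/k$ and $\|W\|_\infty\le4b/(k\sqrt m)$. So \eqref{inc} holds with $r=m$ and $\mu r=\nu$.

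We work on the event of Lemma \ref{sampling}. By Chernoff's bound, we may also assume that every row and column has between $pk/2$ and $2pk$ observed entries in each cell.

\textbf{B. Construct the error along a tree.}
View $\cO$ as a bipartite graph on the first $n'$ rows and columns. We explore it breadth first and declare some vertices {\em active}. An active vertex $x$ has a coefficient $z_x$ and a label $t(x)$. It contributes the matrix that equals $z_xv_{t(x)}$ on the row or column $x$ and zero elsewhere. Let $H^0\in\cT$ be the sum of these contributions.

The root is row $1$, with depth $0$, coefficient $-1$ and label $1$. To process an active vertex $x$, expose all pairs $(x,y)$ that have not been exposed before. Classify each edge found as follows.
\begin{enumerate}
\item If $y$ has been reached before, the edge is {\em bad}.
\item If $y$ is new and $y\in I_{t(x)}$, put the edge in a set $\cA$. The vertex $y$ is never activated.
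\item If $y$ is new, $y\notin I_{t(x)}$, and $x$ has depth less than $s-1$, activate $y$ at the next depth. Let $t(y)$ be the index of the cell containing $x$, and set $z_y=-z_xv_{t(x)}(y)/v_{t(y)}(x)$.
\item Otherwise the edge is {\em terminal}, and $y$ is never activated.
\end{enumerate}
In case 3, $H^0$ vanishes on the edge and $|z_y|\le2\beta|z_x|$. So depth $j$ has at most $(2d)^j$ active vertices, with coefficients of magnitude at most $(2\beta)^j$.

Let $K=-H^0_\cA$, and let $\cB$ be the set of edges of $\cA$ at the root. Then $K\ge1/2$ on $\cB$, and $pk/2\le|\cB|\le2pk$. The matrix $E^0=H^0_\cO+K$ is supported on the bad and terminal edges.

Put $\eta=(2\beta\sqrt{2d})^s$. There are at most $(2d)^s$ terminal edges, each with $|H^0_{xy}|\le(2\beta)^s$. They contribute at most $\eta^2$ to $\|E^0\|_F^2$.

A bad edge found from depth $j$ has $|H^0_{xy}|\le4(2\beta)^j$, because its other endpoint is inactive or not yet processed. To count these edges, stop the exploration if a degree above $2d$ is found. When a vertex of depth $j$ is processed, at most $2(2d)^{j+1}$ vertices have been reached. Each unexposed pair is an edge with conditional probability $p$. Since $4\beta d\ge2$ and $1/\beta\le d$, the expected contribution of the bad edges is at most
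\[
\sum_{j<s}32p(2d)^{2j+1}(2\beta)^{2j}\le\frac{16p(2d)^{s-1}}{\beta^2}\,\eta^2\le\frac{2(2d)^{s+2}}n\,\eta^2\le\frac{\eta^2}d .
\]
By Markov's inequality, $\|E^0\|_F\le2\eta$ outside a further event of probability at most $1/d$.

\textbf{C. Bound the mass on $\cA$.}
We claim that
\begin{equation}\label{mass}
\|X_\cA\|_1\le\frac{26}b\,\Phi(X)\qquad\text{for all }X .
\end{equation}
Let $G$ have entries in $[-1,1]$ and be supported on the edges of $\cA$ found from active rows. Each row of $G$ has at most $2pk$ nonzero entries, all in one cell. Each column has at most one. Thus $\|G\|\le\sqrt{2pk}$. Define
\[
G'=\frac1{\beta n'}\,G\sum_t\one_{I_t}h_t^*,\qquad\tilde G=G-G' .
\]
Then $\|G'\|_\infty\le2p/b$ and $\|\tilde G\|\le\sqrt{2pk}\,(1+\sqrt m/b)\le3\sqrt d/b$. Moreover $\tilde Gv_t=\beta Gh_t$, and $\sum_t|v_t(j)|\le1+b$ for each $j$. Hence
\[
\|\tilde GP_V\|_\infty\le2p\beta(1+b)\le4p/b .
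\]
The entries of $P_U$ have magnitude at most $4/k$, so $\|P_UG\|_\infty\le4/k\le p/b$. There are at most $2(2d)^{s-1}\le k/4$ active rows. Therefore $P_U$ does not increase the $\ell_\infty$-norm of a matrix supported on them. From
\[
\PT\tilde G=P_UG-P_UG'+\tilde GP_V-P_U\tilde GP_V
\]
we get $\|\PT\tilde G\|_\infty\le11p/b$. Consequently
\[
\ip GX=\ip{G'+\PT\tilde G}X+\ip{\tilde G}{X_\perp}\le\frac{13}b\,\Phi(X).
\]
The edges found from active columns are treated by transposition. Choosing the entries of $G$ as the signs of $X$ proves \eqref{mass}.

\textbf{D. Construct the certificate.}
For large $b$, \eqref{Phi} and \eqref{mass} give $\Phi(X)\le C(\|X_{\cO\setminus\cA}\|_1+\sqrt d\|X_\perp\|_*)$, with $C$ independent of $b$ and $C_1$. Let $G^0=\lambda(\operatorname{sgn}K+\one_\cB)$. For large $b$ and $C_1$,
\[
\ip{W-G^0}X\le\lambda\Big(\frac1{C_1}+\frac{52}b\Big)\Phi(X)\le\lambda\|X_{\cO\setminus\cA}\|_1+\tfrac12\|X_\perp\|_* .
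\]
Lemma \ref{dual} now supplies a matrix $\Lambda$. Since $\lambda\sqrt{|\cB|}\le\lambda\sqrt{2d/m}\le1/2$, it satisfies the three conditions of Lemma \ref{force}. As $|\cO|\le2nd$,
\[
\psi\le\frac{(8\lambda^2nd)(2nd\gamma^2)}{m^2}\le\frac{Cd}\nu .
\]
Take $\delta=Cd\eta/\nu$, so that $\delta\ge2\psi\|E^0\|_F$. If $\delta\le\frac18\sqrt{pk/2}$, Lemma \ref{force} gives
\[
\|\hat L-L\|_F\ge\frac18\sqrt{\frac n\nu}\ge\frac c{\eta\sqrt d}\cdot\frac\delta{\sqrt p}.
\]
Otherwise $1/(\eta\sqrt d)\le C$, and the matrix of part (a) gives the same final bound. Since $1/\eta\ge(c\nu/\sqrt d)^s$, the proof is complete.\hfill$\square$

\end{document}
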